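# Lower Bounds and Optimal Rates for Weighted Automata with Bounded Hankel Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the generalization bounds of Balle and Mohri for weighted automata with Schatten–Hankel $p$-norm at most $r$ can be improved. We prove lower bounds on the empirical Rademacher complexity that hold for every sample, and for each $p>1$ we match them up to a factor depending only on $p$. For the operator norm, every sample of size $m$ has complexity at least $r/\sqrt{3m}$. For the trace norm, we find the best possible bound in terms of $m$, the alphabet size, and the collision parameter $W_S$. Over a fixed alphabet it has order $r\sqrt{W_S}/m$, with no logarithmic factor. An example shows that the random matrix used in the original analysis cannot yield this bound, however well its norm is estimated. We also give distribution-dependent bounds and a lower bound for all learning algorithms.

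## 1 Introduction

A function on strings is computed by a weighted finite automaton (WFA) exactly when its Hankel matrix has finite rank. Schatten norms of this matrix are therefore natural regularizers for learning WFAs [2]. Balle and Mohri [3] bounded the Rademacher complexity of the resulting classes $\mathcal H_{p,r}$. They cut each sample string into a prefix and a suffix, place a random sign at the corresponding matrix entry, and bound the norm of the random matrix obtained. For a sample $S$ of size $m$, this gives

$$\widehat{\mathfrak R}_S(\mathcal H_{2,r})\le \frac r{\sqrt m},\qquad \widehat{\mathfrak R}_S(\mathcal H_{1,r})=O\Big(\frac rm\big(\log 2m+\sqrt{W_S\log 2m}\big)\Big).$$

Here $W_S$ is the largest number of repetitions of a prefix or suffix under the best choice of cuts. They point out that their argument gives no lower bound, because the Hankel structure makes the equality case of the trace inequality hard to control.

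In this paper, we supply lower bounds and determine how much can be gained. Our main results are the following.

1. For $1<p<\infty$ and every sample, $\widehat{\mathfrak R}_S(\mathcal H_{p,r})$ equals $\frac rm\sqrt{\Gamma_p(S)}$ up to a factor depending only on $p$. The parameter $\Gamma_p(S)$ is the value of an explicit convex program (Theorems 3 and 5).
2. For $p=\infty$ and every sample, the complexity lies between $r/\sqrt{3m}$ and $r/\sqrt m$. Thus no data-dependent bound can gain more than a factor $\sqrt3$ (Theorem 6).
3. For $p=1$ and an alphabet of size $k$, the largest complexity of a sample with $W_S\le W$, where $1\le W\le m$, has order
$$\frac rm\sqrt{W\,\min\{W,\ \log 2k,\ \log(2m/W)\}}$$
(Corollary 8). The random matrix of [3] can exceed this by a factor of order $\sqrt{\log m}/\log\log m$ for every choice of cuts, even fractional ones (Theorem 12).

**Related Work.** We know of no earlier lower bounds for these classes that hold for every sample over a general alphabet. Denis, Gybels and Habrard [8] study a different problem, the concentration of empirical Hankel matrices. Sharp estimates for random matrices with independent entries [18, 1, 12] can be inserted into the argument of [3], but Theorem 12 shows that they cannot give our trace-norm bound.

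For a one-letter alphabet, the theorems of Nehari and Peller describe Hankel norms through Fourier analysis [15]. Our proof for $p=\infty$ transfers the easy direction of Nehari's theorem to the free group, and then uses the fourth-moment argument familiar from Khintchine inequalities [9]. The row and column decompositions used for finite $p$ come from the noncommutative Khintchine inequalities [13]. Spreading a string over several cuts parallels the duality between overlapped and latent tensor norms [20].

Our trace-norm bound uses the factorization underlying the singular value automaton [4]. We prove a monotonicity property of this factorization, whose one-letter analogue is the contractivity of balanced realizations [16]. We combine it with three known ideas: Grothendieck's inequality as used for the max-norm [19], dyadic decomposition of test vectors [7], and the counting of rooted subtrees, which also removes a logarithm in compressed sensing [5].

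Section 2 fixes notation, and Section 3 introduces the parameters in our bounds. Sections 4, 5 and 6 treat finite $p$, the operator norm and the trace norm. Section 7 gives distribution-dependent bounds, and Section 8 gives the consequences for learning.

## 2 Preliminaries

### 2.1 Hankel Matrices and Rademacher Complexity

Let $\Sigma$ be an alphabet of size $k$ and $\epsilon$ the empty string. The Hankel matrix of $f\colon\Sigma^\star\to\mathbb R$ is given by $\mathbf H_f(u,v)=f(uv)$. The class $\mathcal H_{p,r}$ consists of the functions for which $\mathbf H_f$ has finite rank and Schatten norm $\|\mathbf H_f\|_{\mathrm S,p}\le r$. Finitely supported functions have finite rank. For instance, the indicator $1_x$ of a string has $\|\mathbf H_{1_x}\|_{\mathrm S,1}=|x|+1$.

For a sample $S=(x_1,\dots,x_m)$ and independent uniform signs $\sigma_i$, we set

$$Z_p(\sigma)=\sup_{f\in\mathcal H_{p,1}}\sum_{i=1}^m\sigma_if(x_i),\qquad R_p(S)=\mathbb E[Z_p(\sigma)].$$

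The empirical Rademacher complexity is then

$$\widehat{\mathfrak R}_S(\mathcal H_{p,r})=\frac rm R_p(S),$$

and $\mathfrak R_m$ is its expectation over an i.i.d. sample.

We write $L_S=\max_i|x_i|$ and $N_S=\sum_i(|x_i|+1)$, and we denote the empirical distribution by $\widehat D_S$. The exponent conjugate to $p$ is $q$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

### 2.2 Splits and Loads

A *cut* of $x$ is a pair $(u,v)$ with $uv=x$. Let $P$ and $Q$ be the sets of prefixes and of suffixes of the sample strings. Consider a family $\theta=(\theta_i)_{i\le m}$, where $\theta_i$ is a real function on the cuts of $x_i$, extended by zero to $P\times Q$. It defines a random matrix and a *load* vector $d(\theta)$, indexed by the disjoint union of $P$ and $Q$:

$$\mathbf M(\theta)=\sum_i\sigma_i\sum_{uv=x_i}\theta_i(u,v)\,\mathbf e_u\mathbf e_v^\top,\qquad d_u(\theta)=\sum_{i,v}\theta_i(u,v),\qquad d_v(\theta)=\sum_{i,u}\theta_i(u,v).$$

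We call $\theta$ a *fractional split* if each $\theta_i$ is a probability vector, and a *split* if each is a point mass. The parameter of [3] and its relaxation are

$$W_S=\min_{\text{splits}}\|d(\theta)\|_\infty,\qquad \widetilde W_S=\min_{\text{fractional splits}}\|d(\theta)\|_\infty .$$

If each $\theta_i$ sums to one, then $\sum_i\sigma_if(x_i)=\langle\mathbf H_f,\mathbf M(\theta)\rangle$. Hence

$$R_p(S)\le\mathbb E\|\mathbf M(\theta)\|_{\mathrm S,q}.\tag{1}$$

For splits, this is Theorem 11 of [3].

### 2.3 Standard Inequalities

*Rows and columns.* If $\rho$ is the vector of Euclidean row norms of $\mathbf M$, then $\|\mathbf M\|_{\mathrm S,p}\le\|\rho\|_p$ for $p\le2$, and $\|\mathbf M\|_{\mathrm S,p}\ge\|\rho\|_p$ for $p\ge2$. This holds because the eigenvalues of $\mathbf M\mathbf M^\top$ majorize its diagonal. The same is true for columns.

*Khintchine–Kahane inequality* [11]. Every seminorm $Z$ on $\mathbb R^m$ satisfies $\mathbb E[Z(\sigma)^2]\le2\,(\mathbb E Z(\sigma))^2$.

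*Grothendieck's inequality* [10]. For a finite real matrix $\mathbf M$ and vectors $\phi_u,\psi_v$ in the unit ball of a real Hilbert space,

$$\sum_{u,v}\mathbf M(u,v)\langle\phi_u,\psi_v\rangle\le2\max_{\alpha_u,\beta_v\in\{\pm1\}}\alpha^\top\mathbf M\beta .$$

*Noncommutative Khintchine inequality* [13; 17, §9.8]. For finite matrices $\mathbf M_i$ and $2\le s<\infty$,

$$\mathbb E\Big\|\sum_i\sigma_i\mathbf M_i\Big\|_{\mathrm S,s}^2\le Cs\max\Big\{\Big\|\sum_i\mathbf M_i\mathbf M_i^\top\Big\|_{\mathrm S,s/2},\Big\|\sum_i\mathbf M_i^\top\mathbf M_i\Big\|_{\mathrm S,s/2}\Big\}.$$

The cuts of one string lie in distinct rows and distinct columns. For $\mathbf M(\theta)$, both sums on the right are therefore diagonal. Writing $\theta^2$ for the entrywise square, we obtain

$$\mathbb E\|\mathbf M(\theta)\|_{\mathrm S,s}^2\le Cs\,\|d(\theta^2)\|_{s/2}.\tag{2}$$

## 3 Complexity Parameters

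### 3.1 The Parameter $\Gamma_p$

Let $t=p/|p-2|$, with $t=\infty$ when $p=2$. A *weighting* is a pair $w=(\mu,\nu)\in\mathbb R_+^P\times\mathbb R_+^Q$, and $B_t$ is the set of weightings with $\|(\mu,\nu)\|_t\le1$. The weight of a cut is $w(u,v)=\mu(u)+\nu(v)$. Put

$$h_w(x)=\Big(\sum_{uv=x}\frac1{w(u,v)}\Big)^{-1},\qquad b_w(x)=\sum_{uv=x}w(u,v),$$

with $h_w(x)=0$ if some cut of $x$ has weight zero. We define

$$\Gamma_p(S)=\begin{cases}\displaystyle\max_{w\in B_t}\ \sum_{i=1}^m h_w(x_i)&\text{if }1\le p\le2,\\[3mm]\displaystyle\min_{w\in B_t}\ \sum_{i=1}^m\frac1{b_w(x_i)}&\text{if }2<p<\infty.\end{cases}$$

Both are convex programs in at most $2N_S$ variables.

**Lemma 1.** *For $1\le p\le2$, the value $\Gamma_p(S)$ is the minimum of $\|d(\theta^2)\|_{q/2}$ over fractional splits. Moreover,*

$$\widetilde W_S=\max_{w\in B_1}\sum_i\min_{uv=x_i}w(u,v),\qquad\Gamma_1(S)\le\widetilde W_S\le(L_S+1)\,\Gamma_1(S).$$

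*Proof.* The exponents $q/2$ and $t$ are conjugate, so

$$\|d(\theta^2)\|_{q/2}=\max_{w\in B_t}\sum_i\sum_{uv=x_i}\theta_i(u,v)^2\,w(u,v).$$

The sum is convex in $\theta$ and linear in $w$, so the minimax theorem applies. By Cauchy–Schwarz, the minimum of the inner sum over probability vectors $\theta_i$ is $h_w(x_i)$. The same argument with $\theta$ in place of $\theta^2$ gives the formula for $\widetilde W_S$. Finally, $h_w(x)\le\min_{uv=x}w(u,v)\le(|x|+1)h_w(x)$. ∎

### 3.2 The Basis Density $\omega$

A *basis* is a pair $(U,V)$ of finite sets of strings, not both empty, with $U$ closed under prefixes and $V$ closed under suffixes. A pair of sets *covers* $x$ if every cut $(u,v)$ of $x$ has $u\in U$ or $v\in V$. By considering the longest prefix in $U$, one sees that a basis covers exactly the set

$$[U,V]=U\cup V\cup U\Sigma V.$$

When both sets are nonempty, these are the strings whose values a spectral algorithm reads on that basis. For a distribution $D$ on $\Sigma^\star$, we define

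$$\omega(D)=\sup_{\text{bases}}\frac{D([U,V])}{|U|+|V|}.$$

**Lemma 2.** *For every sample, the following inequalities hold:*

$$m\,\omega(\widehat D_S)\le\widetilde W_S\le2m\,\omega(\widehat D_S),\qquad\widetilde W_S\le W_S\le\widetilde W_S+4.$$

*Proof.* Under any fractional split, each sample point covered by $(U,V)$ contributes at least one to the total load of $U$ and $V$. This gives the first inequality.

For the second, let $U,V$ be arbitrary finite sets. Replace each $u\in U$ by its prefix of length $j$, where $j$ is the number of proper prefixes of $u$ in $U$. Call the resulting set $U'$. If a string has $n$ prefixes in $U$, then its $n$ shortest prefixes lie in $U'$. In particular, $U'$ is closed under prefixes. Define $V'$ symmetrically.

If $(U,V)$ covers $x$, then the numbers of its prefixes in $U$ and its suffixes in $V$ add up to at least $|x|+1$. So $(U',V')$ also covers $x$. Thus any pair $(U,V)$ covers at most $(|U|+|V|)\,m\,\omega(\widehat D_S)$ sample points. Now, for $w\in B_1$,

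$$\min_{uv=x}w(u,v)\le2\int_0^\infty\mathbb I\big[(\{\mu>s\},\{\nu>s\})\text{ covers }x\big]\,ds.$$

Summing over the sample and using Lemma 1 gives the second inequality.

The third inequality is immediate. For the last, we round an optimal fractional split as in [6]. Suppose that $n>0$ entries $\theta_i(u,v)$ lie strictly between 0 and 1. At most $n/2$ indices $i$ have such entries, and at most $2n/5$ prefixes and suffixes meet five or more of them. Since $n/2+2n/5<n$, we can move these entries until one reaches 0 or 1, while preserving the sum of each $\theta_i$ and the loads of those prefixes and suffixes. Repeating this produces a split. A load changes only after at most four of its entries remain fractional, so it increases by at most four. ∎

### 3.3 Examples

For $p=2$ the optimal weights all equal one, so $\Gamma_2(S)=2\sum_i(|x_i|+1)^{-1}$.

A basis with $|U|+|V|=n$ covers at most $n+k\lfloor n^2/4\rfloor\le kn^2$ strings. By Cauchy–Schwarz,

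$$\omega(D)\le\Big(k\sum_xD(x)^2\Big)^{1/2}.\tag{3}$$

Finally, let $S$ be any sample of binary strings of length at most $2\ell$. Give each prefix and each suffix of length $j\le\ell$ the weight $2^{-\ell-3}(3/2)^{\ell-j}$, and give the others weight zero. The total weight is at most one. Every cut has a side of length at most $\ell$, so $1/h_w(x_i)\le2\cdot2^{\ell+3}\sum_{j\ge0}(2/3)^j$. Hence

$$\Gamma_1(S)\ge\frac{m}{48\cdot2^{\ell}}.\tag{4}$$

## 4 Rademacher Complexity of $\mathcal H_{p,r}$ for Finite $p$

**Theorem 3.** *For every sample and every $1<p\le2$, the following inequalities hold:*

$$\tfrac12\sqrt{\Gamma_p(S)}\le R_p(S)\le C\sqrt{q\,\Gamma_p(S)}.$$

*For $p=1$ the same lower bound holds, and $R_1(S)\le C\sqrt{\Gamma_1(S)\log2N_S}$.*

The lower bound comes from ellipsoids contained in the class.

**Lemma 4.** *Let $1\le p\le2$ and $w\in B_t$. If $f$ is supported on sample strings with $h_w(x)>0$, then*

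$$\|\mathbf H_f\|_{\mathrm S,p}^2\le2\sum_xf(x)^2/h_w(x),$$

*where the sum runs over the support of $f$.*

*Proof.* Write $\mathbf H_f=\mathbf H'+\mathbf H''$, where both matrices vanish outside the support of $\mathbf H_f$, and on that support

$$\mathbf H'(u,v)=\frac{f(uv)\mu(u)}{w(u,v)},\qquad\mathbf H''(u,v)=\frac{f(uv)\nu(v)}{w(u,v)}.$$

Row $u$ of $\mathbf H'$ has squared norm $\mu(u)g'(u)$, where $g'(u)=\sum_vf(uv)^2\mu(u)/w(u,v)^2$. Since $2/p=1/t+1$, the row inequality and Hölder's inequality give

$$\|\mathbf H'\|_{\mathrm S,p}^2\le\|\mu g'\|_{p/2}\le\|\mu\|_t\|g'\|_1\le\|g'\|_1.$$

Using columns, we get $\|\mathbf H''\|_{\mathrm S,p}^2\le\|g''\|_1$ with $g''(v)=\sum_uf(uv)^2\nu(v)/w(u,v)^2$. The claim follows from the triangle inequality and

$$\|g'\|_1+\|g''\|_1=\sum_{u,v}\frac{f(uv)^2}{w(u,v)}=\sum_x\frac{f(x)^2}{h_w(x)}.\qquad∎$$

*Proof of Theorem 3.* Let $w$ attain $\Gamma_p(S)$, and put $\xi_x=\sum_{i:x_i=x}\sigma_i$. Maximizing over the ellipsoid given by Lemma 4 yields

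$$Z_p(\sigma)\ge\Big(\frac12\sum_xh_w(x)\xi_x^2\Big)^{1/2}.$$

The right side is a seminorm of $\sigma$ with second moment $\Gamma_p(S)/2$. The Khintchine–Kahane inequality gives the lower bound.

For the upper bound, apply (1) and (2) to the optimal fractional split of Lemma 1. When $p=1$, bound the operator norm by the Schatten norm of order $s=2+2\log2N_S$. The load vector has at most $2N_S$ coordinates, so $\|d(\theta^2)\|_{s/2}\le e\,\Gamma_1(S)$. ∎

For $p>2$ the roles are reversed: ellipsoids give the upper bound, and random matrices give the lower bound.

**Theorem 5.** *For every sample and every $2<p<\infty$, the following inequalities hold:*

$$c\sqrt{\Gamma_p(S)/p}\le R_p(S)\le\sqrt{2\,\Gamma_p(S)}.$$

*Proof.* Here $t$ is conjugate to $p/2$. For $f\in\mathcal H_{p,1}$ and $w\in B_t$, Hölder's inequality and the row and column inequalities give

$$\sum_{x\in\{x_1,\dots,x_m\}}b_w(x)f(x)^2\le\sum_u\mu(u)\|\mathbf H_f(u,\cdot)\|_2^2+\sum_v\nu(v)\|\mathbf H_f(\cdot,v)\|_2^2\le2.$$

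For the optimal $w$, Cauchy–Schwarz then yields $Z_p(\sigma)^2\le2\sum_x\xi_x^2/b_w(x)$. Taking expectations proves the upper bound.

For the lower bound, identify $y\in\mathbb R^m$ with the family that equals $y_i$ on every cut of $x_i$. Since $1/b=\sup_{y\in\mathbb R}(2y-by^2)$ and $B_t$ is compact, the minimax theorem gives

$$\Gamma_p(S)=\sup_{y\in\mathbb R^m}\Big(2\sum_iy_i-\|d(y^2)\|_{p/2}\Big).\tag{5}$$

The function $f_\sigma=\sum_i\sigma_iy_i1_{x_i}$ has Hankel matrix $\mathbf M(y)$. By Cauchy–Schwarz, (2) and the Khintchine–Kahane inequality,

$$\sum_iy_i=\mathbb E\sum_j\sigma_jf_\sigma(x_j)\le\mathbb E\big[\|\mathbf M(y)\|_{\mathrm S,p}\,Z_p(\sigma)\big]\le\sqrt{Cp\,\|d(y^2)\|_{p/2}}\;R_p(S).$$

Substituting this into (5) gives $\Gamma_p(S)\le Cp\,R_p(S)^2$. ∎

## 5 Rademacher Complexity of $\mathcal H_{\infty,r}$

The lower bound of Theorem 5 degenerates as $p\to\infty$. At the endpoint we use functions whose support extends beyond the sample.

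**Theorem 6.** *For every alphabet and every sample of size $m$,*

$$\frac r{\sqrt{3m}}\le\widehat{\mathfrak R}_S(\mathcal H_{\infty,r})\le\frac r{\sqrt m}.$$

*Proof.* The function $f$ is the row of $\mathbf H_f$ indexed by $\epsilon$, so $\|f\|_2\le\|\mathbf H_f\|_{\mathrm{op}}$. The upper bound follows from Cauchy–Schwarz and $\mathbb E\sum_x\xi_x^2=m$.

Let $G\supset\Sigma^\star$ be the free group on $\Sigma$. For $g\in G$, let $\mathbf L_g$ be the orthogonal operator on $\ell_2(G)$ with $\mathbf L_g\mathbf e_h=\mathbf e_{gh}$. Any finite sum $\mathbf F=\sum_gF(g)\mathbf L_g$ satisfies

$$\langle\mathbf F\mathbf e_{v^{-1}},\mathbf e_u\rangle=F(uv).$$

Hence the restriction $f$ of $F$ to $\Sigma^\star$ is finitely supported, its Hankel matrix is a submatrix of $\mathbf F$, and $\|\mathbf H_f\|_{\mathrm{op}}\le\|\mathbf F\|_{\mathrm{op}}$.

Fix $\sigma$ and put $\mathbf T=\sum_i\sigma_i\mathbf L_{x_i}$. Let $\rho_\sigma$ be the spectral measure of $\mathbf T^\top\mathbf T$ at $\mathbf e_\epsilon$, which is a probability measure on $[0,m^2]$. Given $\delta>0$, the Weierstrass theorem provides a polynomial $\pi$ with

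$$(\sqrt s+2\delta)^{-1}\le\pi(s)\le(\sqrt s+\delta)^{-1}\qquad(0\le s\le m^2).$$

The operator $\mathbf F=\mathbf T\,\pi(\mathbf T^\top\mathbf T)$ is a finite sum as above. It has norm at most one because $s\,\pi(s)^2\le1$. Therefore

$$Z_\infty(\sigma)\ge\sum_i\sigma_iF(x_i)=\langle\mathbf F\mathbf e_\epsilon,\mathbf T\mathbf e_\epsilon\rangle=\int s\,\pi(s)\,d\rho_\sigma\ge\int\sqrt s\,d\rho_\sigma-2\delta.$$

Draw $\sigma$, and then draw $X$ from $\rho_\sigma$. Letting $\delta\to0$ gives $R_\infty(S)\ge\mathbb E\sqrt X$. We have $\mathbb EX=\mathbb E\|\mathbf T\mathbf e_\epsilon\|_2^2=m$ and

$$\mathbb EX^2=\sum_{i,j,i',j'}\mathbb E[\sigma_i\sigma_j\sigma_{i'}\sigma_{j'}]\;\mathbb I\big[x_i^{-1}x_jx_{i'}^{-1}x_{j'}=\epsilon\big]\le3m^2.$$

Hölder's inequality gives

$$\mathbb E\sqrt X\ge(\mathbb EX)^{3/2}/(\mathbb EX^2)^{1/2},\tag{6}$$

and the right side is at least $\sqrt{m/3}$. ∎

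## 6 Rademacher Complexity of $\mathcal H_{1,r}$

In this section, we first state our bound for the trace norm and its corollaries. We then prove it, and finally give examples showing the limits of the other approaches.

**Theorem 7.** *For every sample over an alphabet of size $k$, the following inequalities hold:*

$$\frac12\sqrt{\frac{\widetilde W_S}{L_S+1}}\le R_1(S)\le C\sqrt{\widetilde W_S\log2k}.$$

This leads to the best possible bound in terms of $m$, $W_S$ and $k$.

**Corollary 8.** *For all integers $k\ge1$ and $1\le W\le m$,*

$$\sup_{S:\,W_S\le W}\widehat{\mathfrak R}_S(\mathcal H_{1,r})\asymp\frac rm\sqrt{W\min\{W,\ \log2k,\ \log(2m/W)\}},$$

*where $S$ ranges over samples of size $m$.*

*Proof.* Take a split $\theta$ with loads at most $W$. The absolute row and column sums of $\mathbf M(\theta)$ are at most $W$, so (1) gives $R_1(S)\le W$. The loads sum to $2m$, so for $s=2+2\log(2m/W)$ we have $\|d(\theta^2)\|_{s/2}\le W(2m/W)^{2/s}\le eW$. Then (1) and (2) give $R_1(S)\le C\sqrt{W\log(2m/W)}$. Theorem 7 gives the remaining upper bound.

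For the lower bound, let $n=\min\{k,\lfloor m/W\rfloor\}$. Take $W$ copies of $aa$ for each of $n$ letters $a$. Complete the sample with distinct strings $a_0^4,a_0^6,\dots$, where $a_0$ is a fixed letter. Cutting every string in the middle shows that $W_S\le W$. The functions $\pm1_{aa}/3$ show that $R_1(S)\ge\frac13\mathbb E\max_a|\xi_{aa}|$.

Let $b=\min\{W,1+\lfloor\log_{11}n\rfloor\}$. Divide the signs in each $\xi_{aa}$ into $b$ blocks of length $l=\lfloor W/b\rfloor$ and a remainder. By the Paley–Zygmund inequality and symmetry, a block has sum at least $\sqrt l/2$ with probability at least $3/32>1/11$. The remainder is nonnegative with probability at least $1/2$. So the $n$ independent events $\xi_{aa}\ge b\sqrt l/2$ each have probability at least $1/(22n)$. Hence $R_1(S)\ge c\sqrt{bW}$, as required. ∎

Let $C_S$ be the largest multiplicity of a string in $S$.

**Corollary 9.** *For every sample,*

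$$\widehat{\mathfrak R}_S(\mathcal H_{1,r})\le Cr\sqrt{\log2k}\;(kC_S)^{1/4}\,m^{-3/4}.$$

*For $k=2$, this is attained up to a constant by $C_S$ copies of each string in $\{0,1\}^{2\ell}$, for all $C_S$ and $\ell$.*

*Proof.* Lemma 2 and (3) give $\widetilde W_S\le2\sqrt{kmC_S}$, and we apply Theorem 7. In the example $m2^{-\ell}=\sqrt{mC_S}$, so (4) and Theorem 3 give the matching lower bound. ∎

### 6.1 Proof of Theorem 7

The lower bound follows from Theorem 3 and Lemma 1.

The logarithm in bounds for general matrices pays for the choice of the few rows and columns on which the singular vectors concentrate. A Hankel matrix has much less freedom: the next lemma shows that its important rows form a rooted subtree of $\Sigma^\star$, and likewise for its columns.

**Lemma 10.** *For every $f\in\mathcal H_{1,1}$ there are Euclidean vectors $\phi_u,\psi_v$ such that $f(uv)=\langle\phi_u,\psi_v\rangle$, $\sum_u\|\phi_u\|^2\le1$, $\sum_v\|\psi_v\|^2\le1$, and*

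$$\|\phi_{ua}\|\le\|\phi_u\|,\qquad\|\psi_{av}\|\le\|\psi_v\|\qquad(u,v\in\Sigma^\star,\ a\in\Sigma).$$

*Proof.* Let $\mathbf H=\mathbf H_f=\mathbf U\boldsymbol\Lambda\mathbf V^\top$ be a compact singular value decomposition. Put $\phi_u=\boldsymbol\Lambda^{1/2}\mathbf U^\top\mathbf e_u$ and $\psi_v=\boldsymbol\Lambda^{1/2}\mathbf V^\top\mathbf e_v$. These vectors factorize $\mathbf H$, and both sums of squares equal $\operatorname{Tr}\boldsymbol\Lambda\le1$. Moreover, $\|\phi_u\|^2=\mathbf G(u,u)$, where $\mathbf G=(\mathbf H\mathbf H^\top)^{1/2}$.

Fix $a\in\Sigma$ and define isometries of $\ell_2(\Sigma^\star)$ by $\mathbf A\mathbf e_u=\mathbf e_{ua}$ and $\mathbf B\mathbf e_v=\mathbf e_{av}$. The Hankel property says that $\mathbf A^\top\mathbf H=\mathbf H\mathbf B$. Since $\mathbf A\mathbf A^\top\preceq\mathbf I$ and $\mathbf B\mathbf B^\top\preceq\mathbf I$,

$$(\mathbf A^\top\mathbf G\mathbf A)^2\preceq\mathbf A^\top\mathbf G^2\mathbf A=\mathbf H\mathbf B\mathbf B^\top\mathbf H^\top\preceq\mathbf G^2.$$

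The square root is operator monotone, so $\mathbf A^\top\mathbf G\mathbf A\preceq\mathbf G$. Comparing diagonal entries gives $\mathbf G(ua,ua)\le\mathbf G(u,u)$. The same argument for $\mathbf H^\top$, with $\mathbf A$ and $\mathbf B$ exchanged, treats $\psi$. ∎

Subtrees have short descriptions, whatever their depth.

**Lemma 11.** *Finite prefix-closed sets $U$ with a sign attached to each element have a prefix-free code over $2k+1$ symbols, in which $U$ has length at most $2|U|+1$. The same holds for suffix-closed sets.*

*Proof.* Traverse $U$ depth first. On entering a node, write the pair formed by its last letter and its sign, using a fixed letter for the root. On leaving a node, write one extra symbol. Encode the empty set by this extra symbol alone. For suffix-closed sets, reverse the strings. ∎

We now prove the upper bound. Fix a fractional split $\theta$ attaining $\widetilde W_S$, and let $\mathbf M=\mathbf M(\theta)$.

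Let $\mathcal T$ be the set of pairs $(\alpha,\beta)\in\mathbb R^P\times\mathbb R^Q$ such that:

- $\|\alpha\|_2\le1$ and $\|\beta\|_2\le1$;
- all entries lie in $\{0\}\cup\{\pm2^{-j}:j\ge0\}$;
- for every $j\ge0$, the set $U_j=\{u:|\alpha_u|\ge2^{-j}\}$ is prefix-closed and the set $V_j=\{v:|\beta_v|\ge2^{-j}\}$ is suffix-closed.

For $f\in\mathcal H_{1,1}$, Lemma 10 gives $\sum_i\sigma_if(x_i)=\sum_{u,v}\mathbf M(u,v)\langle\phi_u,\psi_v\rangle$. Round each nonzero norm $\|\phi_u\|$ and $\|\psi_v\|$ down to a power of two, obtaining $\bar\alpha_u$ and $\bar\beta_v$, and leave zero norms unchanged. Rounding preserves monotonicity. Grothendieck's inequality for the matrix $4\bar\alpha_u\mathbf M(u,v)\bar\beta_v$ therefore yields

$$Z_1(\sigma)\le8\sup_{(\alpha,\beta)\in\mathcal T}\alpha^\top\mathbf M\beta.\tag{7}$$

Fix $(\alpha,\beta)\in\mathcal T$. Say that a cut $(u,v)$ has *level* $j$ if $\min\{|\alpha_u|,|\beta_v|\}=2^{-j}$. Define $z^j\in\mathbb R^m$ by

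$$z^j_i=\sum_{\text{cuts of }x_i\text{ of level }j}\theta_i(u,v)\,\alpha_u\beta_v,$$

so that $\alpha^\top\mathbf M\beta=\sum_j\langle\sigma,z^j\rangle$. At level $j$ we have $4^j\alpha_u^2\beta_v^2\le\alpha_u^2+\beta_v^2$. Since $\theta_i$ is a probability vector, Cauchy–Schwarz gives

$$\sum_j4^j\|z^j\|_2^2\le\sum_i\sum_{uv=x_i}\theta_i(u,v)(\alpha_u^2+\beta_v^2)\le2\widetilde W_S.\tag{8}$$

The vector $z^j$ is determined by the list $U_0,V_0,\dots,U_j,V_j$ together with the signs of $\alpha$ and $\beta$ on these sets. Put $n_l=|U_l|+|V_l|$. By Lemma 11, $z^j$ is determined by a nonempty word of length at most $\lambda_j=\sum_{l\le j}(2n_l+2)$. Since

$$\sum_l4^{-l}n_l=\frac43\big(\|\alpha\|_2^2+\|\beta\|_2^2\big)\le\frac83,$$

we obtain

$$\sum_j4^{-j}\lambda_j=\frac43\sum_l4^{-l}(2n_l+2)\le\frac{32}3.\tag{9}$$

For each word $g$ arising in this way, from any element of $\mathcal T$ and any level, let $z_g$ be the vector it determines. These vectors do not depend on $\sigma$. Let $Y\ge0$ be the least number such that

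$$\langle\sigma,z_g\rangle\le Y\|z_g\|_2\sqrt{|g|}\qquad\text{for all such }g.$$

Hoeffding's inequality and a union bound give, for $s\ge0$,

$$\mathbb P\big[Y^2>2\log(4k+2)+2s\big]\le\sum_{n\ge1}(2k+1)^n(4k+2)^{-n}e^{-ns}\le e^{-s}.$$

Hence $\mathbb EY\le C\sqrt{\log2k}$. By Cauchy–Schwarz, (8) and (9), every $(\alpha,\beta)\in\mathcal T$ satisfies

$$\alpha^\top\mathbf M\beta\le Y\sum_j\|z^j\|_2\sqrt{\lambda_j}\le Y\sqrt{64\,\widetilde W_S/3}.$$

Substituting this into (7) and taking expectations completes the proof. ∎

### 6.2 Examples

The next theorem shows that no choice of $\theta$ in (1) can give Theorem 7, even if negative coefficients are allowed.

**Theorem 12.** *Let $k=2$ and $\ell\ge2$. Let $S$ contain $\ell$ copies of $uu$ for each $u\in\{0,1\}^\ell$, so that $m=\ell2^\ell$. Then $W_S\asymp\ell$ and $R_1(S)\asymp\sqrt\ell$. However, every deterministic real family $\theta$ in which each $\theta_i$ sums to one satisfies*

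$$\mathbb E\|\mathbf M(\theta)\|_{\mathrm{op}}\ge c\,\ell/\log\ell.$$

*Proof.* Cutting in the middle gives $W_S\le\ell$, and (4) gives $\Gamma_1(S)\ge\ell/48$. The first claims follow from Lemma 1 and Theorems 3 and 7.

Let $\tau=\mathbb E\|\mathbf M(\theta)\|_{\mathrm{op}}$. We may assume that $\tau\le\ell$. Each coordinate of $d(\theta^2)$ is the expected squared norm of a row or a column of $\mathbf M(\theta)$. By the Khintchine–Kahane inequality, it is at most $2\ell^2$.

For $|j|\le\ell$, let $\theta^{(j)}\in\mathbb R^m$ list the coefficients of the cuts at position $\ell+j$, and set $\theta^{(j)}=0$ for $|j|>\ell$. The shorter side of such a cut takes at most $2^{\ell-|j|}$ values, so

$$\|\theta^{(j)}\|_2^2\le2\ell^2\,2^{\ell-|j|}=2\ell m\,2^{-|j|}.$$

Put $J=\lceil\log_2\ell\rceil+10$ and $\eta=\sum_{|j|\le J}\theta^{(j)}$. The vectors $\theta^{(j)}$ sum to the all-ones vector $\mathbf 1$, so

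$$\|\mathbf 1-\eta\|_1\le\sqrt m\sum_{|j|>J}\|\theta^{(j)}\|_2\le7m\sqrt{\ell\,2^{-J}}\le m/4.$$

By Markov's inequality, at least $2^{\ell-1}$ distinct sample strings $x$ satisfy $\sum_{i:x_i=x}\eta_i\ge\ell/2$. With probability at least $1-(1-2^{-\ell})^{2^{\ell-1}}>1/3$, one of these strings has all its $\ell$ signs positive. In that case, at most $2J+1$ entries of $\mathbf M(\theta)$ have sum at least $\ell/2$. The operator norm dominates every entry, so $\tau\ge\ell/(6(2J+1))$. ∎

Our second example shows that the logarithm in Theorem 3 is necessary when $p=1$. Let $S$ contain $\ell$ copies of $u0^\ell u$ for each $u\in\{0,1\}^\ell$. At each of the $\ell+1$ central cuts, either side determines the string. Spreading uniformly over these cuts gives $\Gamma_1(S)\le1/\ell$ and $\widetilde W_S\le1$. With probability at least $1-1/e$, some string $x$ has all its signs positive, so the functions $1_x/(3\ell+1)$ give $R_1(S)\ge1/7$. Since $\log2N_S\asymp\ell$, this sample attains the upper bounds of both Theorem 3 and Theorem 7.

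At the other extreme, let $S$ consist of $m$ copies of one string of length $L$. Then $\widetilde W_S=m/(L+1)$, and the uniform fractional split in (1) gives $R_1(S)\le\sqrt m/(L+1)$. This attains the lower bound of Theorem 7 within a factor of two.

## 7 Distribution-Dependent Rademacher Complexity Bounds

Let $W_m=\mathbb E_{S\sim D^m}[W_S]$. Lemma 17 of [3] states that $W_m\le mD^\vee_{\max}+O(\sqrt m)$. Here $D^\vee_{\max}$ is the largest probability of a prefix or suffix when $x\sim D$ is cut uniformly at random.

The argument for the first inequality of Lemma 2 gives $\omega(D)\le D^\vee_{\max}$. The gap can be large. The maximum defining $D^\vee_{\max}$ is attained at the empty string, so $D^\vee_{\max}=\mathbb E[1/(|x|+1)]$, whereas $\omega(D)$ can be exponentially small in the length by (3). The next lemma shows that $\omega(D)$ determines $W_m$ up to constants over a fixed alphabet.

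**Lemma 13.** *For every $D$ and $m$, the following inequalities hold:*

$$\max\{1,\ m\,\omega(D)\}\le W_m\le C\big(m\,\omega(D)+\log2k\big).$$

*Proof.* The lower bound follows from $W_S\ge1$, Lemma 2 and $\mathbb E\,\omega(\widehat D_S)\ge\omega(D)$.

By Lemma 11, there are at most $(2k+1)^{4n}$ bases with $|U|+|V|=n$. For each of them, the number $X$ of covered sample points is binomial with mean at most $nm\,\omega(D)$. Thus $\mathbb Ee^X\le e^{2nm\omega(D)}$, and

$$\mathbb P\big[X/n\ge2m\,\omega(D)+y\big]\le e^{-ny}.$$

Take $y=4\log(2k+1)+\log2+s$ with $s\ge0$, and sum over all bases. This shows that $m\,\omega(\widehat D_S)>2m\,\omega(D)+y$ with probability at most $e^{-s}$. Integrating in $s$ and applying Lemma 2 completes the proof. ∎

**Corollary 14.** *For every $D$ and $m$,*

$$\mathfrak R_m(\mathcal H_{1,r})\le Cr\bigg(\sqrt{\frac{\omega(D)\log2k}m}+\frac{\log2k}m\bigg).$$

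*If $D$ is supported on strings of length at most $L$ and $m\,\omega(D)\ge1$, then also*

$$\mathfrak R_m(\mathcal H_{1,r})\ge cr\sqrt{\frac{\omega(D)}{(L+1)\,m}}.$$

*Proof.* The upper bound follows from Theorem 7, Lemma 13 and Jensen's inequality.

For the lower bound, the support is finite, so some basis attains $\omega(D)$. Let $n$ be its size. The number $X$ of sample points it covers is binomial with mean $nm\,\omega(D)\ge1$. Inequality (6) gives $\mathbb E\sqrt X\ge\sqrt{nm\,\omega(D)/2}$. We conclude with $\widetilde W_S\ge X/n$ and Theorem 7. ∎

For example, let $k=2$ and let $D$ be uniform on $\{0,1\}^{2\ell}$. For all $m\ge2^\ell$, inequalities (3) and (4), Theorem 3 and Corollary 14 give

$$\mathfrak R_m(\mathcal H_{1,r})\asymp\frac r{\sqrt{2^\ell m}}.\tag{10}$$

For the same distribution, the bound in Corollary 18 of [3] is at least of order $r\sqrt{\log m/(\ell m)}$, which is larger by a factor exponential in the length.

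## 8 Learning Bounds

Write $\mathfrak L(f)$ and $\widehat{\mathfrak L}_S(f)$ for the expected and empirical losses, and let $D$ be the marginal distribution of the strings. The standard Rademacher generalization bound [14] and Corollary 14 give the following guarantee.

**Theorem 15.** *Suppose that the loss takes values in $[0,M]$ and is $\kappa$-Lipschitz in the prediction. With probability at least $1-\delta$, every $f\in\mathcal H_{1,r}$ satisfies*

$$\mathfrak L(f)\le\widehat{\mathfrak L}_S(f)+C\kappa r\bigg(\sqrt{\frac{\omega(D)\log2k}m}+\frac{\log2k}m\bigg)+M\sqrt{\frac{\log(1/\delta)}{2m}}.$$

Our lower bounds for $p\le2$ also limit analyses that do not use Rademacher complexity. Fix a finitely supported $D$, and put

$$\Gamma_p(D)=\max_{w\in B_t}\sum_xD(x)h_w(x),$$

with weights on the prefixes and suffixes of its support. Let $\mathcal E_m$ be the minimax expected excess absolute loss relative to $\mathcal H_{p,r}$, given $m$ examples. The supremum is over all distributions with marginal $D$ and labels in $[-r,r]$. The learner may know $D$ and may output any function.

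**Theorem 16.** *Let $1\le p\le2$. If $mD(x)\ge1$ on the support of $D$, then*

$$\mathcal E_m\ge\frac r{20}\sqrt{\frac{\Gamma_p(D)}m}.$$

*If $p>1$, then also $\limsup_{m\to\infty}\sqrt m\,\mathcal E_m\le Cr\sqrt{q\,\Gamma_p(D)}$.*

*Proof.* We use Assouad's method [21]. Let $w$ attain $\Gamma_p(D)$, and on the support of $D$ put

$$A_x=r\,h_w(x)\sqrt{\frac{D(x)}{2\Gamma_p(D)}},\qquad\gamma_x=\frac1{2\sqrt{mD(x)}}\le\frac12.$$

By Lemma 4, the function $x\mapsto\zeta_xA_x$ belongs to $\mathcal H_{p,r}$ for every sign vector $\zeta$. In particular, $A_x\le r$.

Given $\zeta$, label $x$ by $\zeta_xA_x$ with probability $(1+\gamma_x)/2$, and by $-\zeta_xA_x$ otherwise. The prediction $\zeta_xA_x$ is optimal. Any prediction $y$ with $\zeta_xy\le0$ has conditional excess loss at least $\gamma_xA_x$.

Changing one sign $\zeta_x$ changes the law of the labeled sample by a Kullback–Leibler divergence of at most

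$$mD(x)\,\gamma_x\log\frac{1+\gamma_x}{1-\gamma_x}\le4mD(x)\gamma_x^2=1.$$

By Pinsker's inequality, when $\zeta$ is uniform, any learner's prediction $y$ at $x$ satisfies $\zeta_xy\le0$ with probability at least $(1-2^{-1/2})/2>1/7$. Hence

$$\mathcal E_m\ge\frac17\sum_xD(x)\gamma_xA_x=\frac r{14\sqrt2}\sqrt{\frac{\Gamma_p(D)}m},$$

which proves the lower bound.

For the upper bound, empirical risk minimization gives $\mathcal E_m\le2\,\mathfrak R_m(\mathcal H_{p,r})$. We apply Theorem 3 together with

$$\Gamma_p(S)\le m\,\Gamma_p(D)\max_x\frac{\widehat D_S(x)}{D(x)}.$$

The last maximum is bounded and tends to one almost surely. ∎

For $p=1$ and the uniform distribution on $\{0,1\}^{2\ell}$, inequality (4) gives $\Gamma_1(D)\ge2^{-\ell}/48$. The rate (10) is therefore also the minimax rate for all $m\ge4^\ell$.

## 9 Conclusion

We determined the Rademacher complexity of the Schatten–Hankel classes on every sample for each $p>1$, up to a factor depending only on $p$. For the trace norm, we found the optimal bound in terms of the parameter $W_S$ of Balle and Mohri. The logarithm of the sample size can be replaced by the logarithm of the alphabet size, and this improvement is out of reach of the random matrix bound (1).

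For $p=1$ we have not obtained a formula that is accurate up to constants on each individual sample. Theorem 3 determines the complexity within a factor of order $\sqrt{\log2N_S}$, and Section 6.2 shows that neither $\Gamma_1(S)$ nor $\widetilde W_S$ gives the exact order in general. Finding such a formula remains open.
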